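# An entropy law for routing a double integrator, sharp in long high-dimensional boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A double integrator with bounded speed and bounded control must visit targets drawn uniformly from a box in $\mathbb R^d$. For the Dynamic Traveling Repairperson Problem in heavy load, we prove that no policy does better than a waiting-time distribution of differential entropy one, in a time unit set by a reachable volume. This holds for every $d\ge2$ and every nondecreasing Lipschitz delay cost of linear growth. Conversely, a sweeping policy comes arbitrarily close to this bound when $d$ is large and one side of the box is much longer than $d$ turning radii. In that regime we determine the minimum mean wait, and the $(2d-1)$-th power of the stochastic tour time, within a factor that tends to one. For $d=2,3$ the bounds do not meet; in long boxes they locate the minimum mean wait within factors of 8 and 20. The results carry over to the Dubins vehicle.

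## I. Introduction

The Traveling Salesperson Problem (TSP) through $n$ random points in a region of $\mathbb R^d$ has length of order $n^{1-1/d}$ [2]. In its dynamic counterpart, the Dynamic Traveling Repairperson Problem (DTRP) [3], targets arrive at rate $\lambda$ and the objective is to keep their waiting times small. Aerial vehicles and manipulators have inertia, which led Savla, Bullo and Frazzoli [1] to pose both problems for a double integrator. For $d=2,3$ they found tour times of order $n^{1-1/(2d-1)}$ and gave policies with mean wait of order $\lambda^{2d-2}$. Parallel results hold for the Dubins vehicle [4].

The order of the tour time has since been found for wide classes of dynamics [5], [6]. Adler, Gal and Karaman [7] give explicit constants, with upper bounds for driftless systems. The upper and lower constants in these works do not match. This matters most for the DTRP, because a factor lost in tour time is raised to the power $2d-1$ in the wait. In $\mathbb R^3$, the two bounds on the wait in [1] differ by a factor of more than $10^6$.

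This paper makes three contributions, all for uniformly distributed targets in a box.

First, we prove lower bounds in every dimension, in terms of one constant $\kappa=\kappa_d$, the volume per target of the set of feasible target sequences. For the DTRP the bound is an entropy constraint. If waits are measured in a suitable unit $T_\circ$, the heavy-load average of a delay cost $\phi$ (nondecreasing, Lipschitz, of linear growth) is at least
$$\mathcal E(\phi)=\inf\Big\{\int\phi\,p\;:\;-\int p\log p\ge1\Big\},$$
where $p$ ranges over probability densities on $[0,\infty)$ with finite mean.

Second, we show that this is asymptotically the only constraint as $d\to\infty$, provided one side of the box is much longer than $d$ turning radii. In that regime the minimum mean wait is $(1+o(1))T_\circ$, and the shortest deadline that can be met with negligible mean tardiness is $(e+o(1))T_\circ$.

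Third, in the same regime we find the sharp constant for the stochastic TSP for the double integrator (DITSP).

The table summarizes the results for very long boxes, as $n$ or $\lambda$ tends to infinity. Here $V$ is the volume of the box divided by $r_{\rm vel}r_{\rm ctr}^{d-1}$, where $r_{\rm vel}$ and $r_{\rm ctr}$ bound the speed and the control.

| | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|
| (tour time)$^{2d-1}/(Vn^{2d-2})$ | $[0.73,\,7.22]$ | $[0.58,\,12.7]$ | $(e+o(1))/\kappa$ |
| mean wait$/(V\lambda^{2d-2})$ | $[0.27,\,2.14]$ | $[0.21,\,4.16]$ | $(1+o(1))/\kappa$ |
| mean delay cost | $\ge\mathcal E(\phi)$ | $\ge\mathcal E(\phi)$ | $\mathcal E(\phi)+o(1)$ |

We do not prove that the normalized quantities converge for a fixed $d$, and our error terms are small only for very large $d$.

Several ingredients have precedents. Counting discretized trajectories comes from [8] and [6]. Sharp high-dimensional asymptotics for the Euclidean TSP are due to Rhee [9], and first moments are known to be sharp for single paths in the mean-field model [10]. Entropy bounds for queues appear in [11]. The use of shears to restore Poisson statistics goes back to Dobrushin, see [12]. The last phase of our algorithms adapts the recursive tiling of [1], [4].

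## II. Setup and the volume of feasible chains

The vehicle satisfies
$$\ddot p=u,\qquad |u|\le r_{\rm ctr},\qquad|\dot p|\le r_{\rm vel},\qquad p\in\mathbb R^d,\ d\ge2 .$$
Targets lie in a box $\mathcal Q$, which the vehicle may leave. The longest side of $\mathcal Q$ has length $W$ and is parallel to the first axis. We write $|\cdot|$ for both Euclidean norm and volume, and set
$$D=d-1,\qquad\gamma=2d-1,\qquad\rho=r_{\rm vel}^2/r_{\rm ctr},\qquad\chi=1+2\rho/W,\qquad V=\frac{|\mathcal Q|}{r_{\rm vel}r_{\rm ctr}^D}.$$
Let $\omega$ be the volume of the unit ball of $\mathbb R^D$. In proofs we choose units with $r_{\rm vel}=r_{\rm ctr}=1$. The letter $C$ denotes absolute constants; $C_d$ may depend on $d$, and $C_{\mathcal Q}$ on $d$ and $\mathcal Q$.

A function $y:\mathbb R\to\mathbb R^D$ is *feasible* if $|\ddot y|\le1$. It describes the sideways motion of a vehicle at full speed. A *chain* is a sequence of points $x_i=(t_i,y_i)$, with increasing $t_i$, on the graph of a feasible function. Let $\mathcal R_j(T)$ be the set of chains with $0<t_1<\dots<t_j\le T$ on a feasible graph with $y(0)=\dot y(0)=0$. Define
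$$\kappa=\sup_{j\ge1}|\mathcal R_j(j)|^{1/j}.$$

We use three elementary properties.

**(P1)** Translations and shears $(t,y)\mapsto(t,y+tv)$ preserve feasibility and volume. The dilation $(t,y)\mapsto(at,a^2y)$ preserves feasibility and multiplies volume by $a^\gamma$.

**(P2)** From rest at the origin, a cubic reaches position $y$ with velocity $v$ at any time $T\ge4\sqrt{|y|}+8|v|$, with acceleration at most one. Indeed, its acceleration is at most $6|y|/T^2+4|v|/T$.

**(P3)** Put $h_i=t_i-t_{i-1}$, $s_i=(y_i-y_{i-1})/h_i$ and $\Delta_i=s_i-s_{i-1}$, with $s_0=0$. For fixed $x_0$, the volume element is $\prod h_i^D\,dh\,d\Delta$. Writing $u_i(x)=\ddot y(t_{i-1}+xh_i)$, we have
$$\Delta_i=h_i\int_0^1(1-x)u_i\,dx+h_{i-1}\int_0^1xu_{i-1}\,dx,\tag{1}$$
where for $i=1$ the last term is replaced by $\dot y(t_0)$. Both $\dot y(t_{i-1})$ and $\dot y(t_i)$ are within $h_i/2$ of $s_i$. A step can be lengthened without changing $\Delta$, by keeping $h_iu_i$ fixed. Affine controls $u_i$ give $\int(1-x)u_i$ and $\int xu_i$ any pair of values of norm at most $1/8$.

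**Lemma II.1** *(Volume of chains).* We have $|\mathcal R_j(j)|^{1/j}\to\kappa$ and
$$|\mathcal R_j(T)|\le\kappa^j(T/j)^{\gamma j}\le\kappa^je^{\gamma(T-j)},\qquad \kappa\le\omega\min\{e,\ D!\,(e/d)^d\}.\tag{2}$$

*Proof.* Every chain in $\mathcal R_j(j)$ can be continued by any element of a sheared translate of $\mathcal R_l(l)$. Hence $|\mathcal R_j(j)|$ is supermultiplicative, and Fekete's lemma gives the limit. The first bound follows by dilation.

By (1), $|\Delta_i|\le(h_{i-1}+h_i)/2$, with $h_0=0$. When $\sum h_i\le j$, the inequality of arithmetic and geometric means shows that $\Delta$ ranges over a volume at most $\omega^j$. Finally, $\int_{\sum h_i\le j}\prod h_i^D\,dh=D!^jj^{dj}/(dj)!$. This is at most $(D!(e/d)^d)^j$, and also at most $j^j/j!\le e^j$. ∎

We next describe a typical chain for large $D$. Define
$$w_\theta(x)=\sqrt{x^2+(1-x)^2-2\theta x(1-x)},\qquad\sigma=\min_{|\theta|<1}\frac{\int_0^1w_\theta}{\sqrt{1-\theta^2}} .$$
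Taking $\theta=0$ gives $\sigma<1$, and $w_\theta^2\ge\sqrt{1-\theta^2}\,|2x-1|$ gives $\sigma\ge2/3$. Numerically, $\sigma\approx0.778$.

Fix a minimizer $\theta$, extend $w=w_\theta$ with period one, and put $g=\int_0^1w/(1-\theta^2)$. Then $\sigma^2=g\int_0^1w=g^2(1-\theta^2)$. Stationarity in $\theta$ gives
$$\int_0^1\frac{x(1-x)}{w}=\theta g,\qquad\int_0^1\frac{x^2+(1-x)^2}{w}=(1+\theta^2)g .$$
In particular $\theta>0$.

For unit steps, (1) reads $\Delta_i=\int B_i\ddot y$, where $B_i(t)=(1-|t-i+1|)^+$. By the identities above, the $B_i$ have Gram matrix $g(I+\theta S)(I+\theta S)^{\mathsf T}$ for the weight $1/w$, where $S$ is the shift. Therefore the functions $\psi_i=\sum_{l\ge0}(-\theta)^lB_{i-l}$ satisfy
$$\int\frac{\psi_i\psi_l}{w}=g\,\mathbf 1_{i=l},\qquad\sum_i\psi_i^2=\frac{w^2}{1-\theta^2}.\tag{3}$$
The second identity is the sum of a geometric series. The first also holds on a circle of integer length $M\ge3$. For arbitrary steps, we define the *innovations* $\zeta_i$ by
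$$\Delta_i=\zeta_i+\theta\zeta_{i-1}.$$

Let $\mathcal K$ be the set of $(h_i,\Delta_i)_{i\in\mathbb Z/M}$, with $h_i>0$, that satisfy (1) cyclically for some controls $|u_i|\le1$. It is convex, because $(h_i,h_iu_i)$ ranges over a convex set. Let $F(h)$ be the volume of its section at $h$. Marginals of log-concave functions are log-concave [13], so $F$ is log-concave.

**Theorem II.2** *(Size of the volume constant).* $\ e^{-CD^{3/4}}\le\kappa/(\omega\sigma^D)\le C\sqrt D$.

*Proof.* Let $j=\lceil D^{1/4}\rceil$. For $j$ independent uniform points of the unit ball, the squared off-diagonal Gram entries have expected sum at most $j^2/D$. With probability at least $1/2$, the Gram matrix therefore has norm at most $1+2j/\sqrt D$. So the tuples $(\zeta_3,\dots,\zeta_{j+2})$ whose Gram matrix has norm at most $\sigma^2$ fill a volume at least
$$\tfrac12(\omega\sigma^D)^j(1+2j/\sqrt D)^{-jD/2}.$$

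By (3), the control $u=\sum\zeta_i\psi_i/(gw)$ has $|u|\le1$. It produces $\Delta_i=\zeta_i+\theta\zeta_{i-1}$ for $3\le i\le j+2$, with $\zeta_2=0$. Use it on $[1,j+2]$. By (P3), the control on $[0,1]$ lets $\Delta_1$ and $\Delta_2$ range over balls of radius $1/8$, and each step can be given any length in $[1,1+1/D]$. Comparing the resulting volume with (2) gives
$$\log\kappa\ge\log(\omega\sigma^D)-C(\log D+D/j+j\sqrt D),$$
which is the lower bound.

On $\mathcal K$, the vector $\Delta$ is produced on unit steps by the controls $h_iu_i$. Bessel's inequality and (3) give
$$\sum|\zeta_i|^2\le\sigma^2\sum h_i^2 .\tag{4}$$
The map $\zeta\mapsto\Delta$ has determinant $(1-(-\theta)^M)^D\to1$. Suppose $\sum h_i=M$ and $M$ is large. Log-concavity, cyclic symmetry and (4) give
$$F(h)\le F(1,\dots,1)\le2(2\pi e\sigma^2/D)^{DM/2}\le(C\sqrt D\,\omega\sigma^D)^M.\tag{5}$$

Conversely, close up a chain of $\mathcal R_{M-1}(M-1)$ with a step $h_M=M-t_{M-1}\ge1$ and a control with $\int xu_M=0$. By (P3),
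$$\int_{\sum h_i=M}F(h)\prod h_i^D\,dh_1\cdots dh_{M-1}\ge\omega8^{-D}|\mathcal R_{M-1}(M-1)|=\kappa^Me^{o(M)}.\tag{6}$$
Here $\prod h_i\le1$ and the simplex has volume at most $e^M$. The upper bound follows from (5) and (6). ∎

For the rest of this section $D$ is large, and
$$\ell=\lceil D^{1/20}\rceil,\qquad\eta=D^{-1/16},\qquad m=\ell\lceil D^{26/25}/\ell\rceil .$$
Let $M$ be a multiple of $m$, and group the steps into blocks of $\ell$. Integrate the integrand of (6) with all block sums prescribed. The result is a log-concave, cyclically symmetric function of the block sums, so it is largest when they all equal $\ell$. Call this largest value $\Xi$. The block sums range over a simplex of volume at most $(e\ell)^{M/\ell}$, so
$$\Xi\ge\kappa^M(e\ell)^{-M/\ell}e^{o(M)}.\tag{7}$$
Let $\mathsf P$ be the probability measure with density $\prod h_i^D/\Xi$ on the slice of $\mathcal K$ where all block sums equal $\ell$. It is log-concave and invariant under the shift by $\ell$.

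**Lemma II.3** *(Typical steps).* For large $D$, all sufficiently large $M$ and every $i$,
$$\mathsf P\big[\,|h_i-1|>\eta\ \text{ or }\ |\zeta_i|>\sigma(1+\eta)\,\big]\le D^{-10}.$$

*Proof.* We use the following inequality of Bourgain, in the form given in [14]. If $f$ is a polynomial of degree at most two, then $\|f\|_q\le C_q\|f\|_1$ under every log-concave probability measure, with $C_q$ depending only on $q$.

Write $H$ for differential entropy. Then
$$\log\Xi=D\sum\mathsf E\log h_i+H(h)+H(\Delta\mid h).$$
The three terms are at most $0$, $M$ and $\log F(1,\dots,1)$. Put $\Psi(x)=x-1-\log x\ge0$. From (5), (7), Theorem II.2 and subadditivity of entropy,
$$\frac1M\sum\mathsf E\Psi(h_i)\le CD^{-1/4},\qquad\frac1M\sum H(\zeta_i)\ge\log(\omega\sigma^D)-CD^{3/4}.$$
By periodicity, each $\mathsf E\Psi(h_i)$ is at most $C\ell D^{-1/4}$. Since $|x-1|\le C(\sqrt{\Psi(x)}+\Psi(x))$, we obtain $\mathsf E|h_i-1|\le CD^{-1/10}$. The moment inequality then gives $\mathsf E(h_i-1)^2\le CD^{-1/5}$.

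Let $r_i=|\zeta_i|^2/\sigma^2$. By (4), the average of $\mathsf Er_i$ is at most $1+CD^{-1/5}$. Gibbs' inequality, against the density proportional to $r^{1-D/2}e^{-r}$, gives
$$H(\zeta_i)\le\log(\omega\sigma^DD/2)+(D/2-1)\mathsf E\log r_i+\mathsf Er_i .$$
So the average of $\mathsf E\log r_i$ is at least $-CD^{-1/4}$, and the average of $\mathsf E\Psi(r_i)$ is at most $CD^{-1/5}$. As before, $\mathsf E|r_i-1|\le CD^{-3/40}$ for every $i$. Since $3/40-1/16=1/80$, Markov's inequality with $q=1000$ finishes the proof. ∎

Fix $R>0$ and a vector $\zeta_0$ with $|\zeta_0|\le1$, which determines the later innovations. A chain $x_0,\dots,x_m$ is *regular* if
$$|y_0|\le R,\qquad|t_i-i|\le\tfrac18\quad(i\ge0),\qquad|h_i-1|\le2\eta,\quad|\zeta_i|\le\sigma(1+\eta)\quad(i\ge1).$$
By (P3), a feasible graph through a regular chain has $|\dot y(t_0)|\le3$.

**Lemma II.4** *(Volume of regular chains).* For large $D$ there is a choice of $\zeta_0$ for which the regular chains have volume at least $\kappa^{m+1}(R/C)^D$.

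*Proof.* For $|z|\le1$, consider the tuples $(h_i,\zeta_i)_{i=1}^m$ that have block sums $\ell$, satisfy $|h_i-1|\le\eta$ and $|\zeta_i|\le\sigma(1+\eta)$, and define a chain when $x_0=0$ and $\zeta_0=z$. Let $v$ be the supremum over $z$ of their volume, weighted by $\prod h_i^D$.

Cut the cycle into $M/m$ segments of $m$ steps. Call a segment bad if the event of Lemma II.3 occurs in it or at the index just before it. With $\mathsf P$-probability at least $1/2$, at most a fraction $p=D^{-8}$ of the segments are bad. We always have $|\zeta_i|\le C\ell$, so any segment ranges over a weighted volume at most $\bar v=(e\omega(C\ell)^D)^m$, and $\bar v\ge v$.

Sum over the set of bad segments. Integrate from the last segment to the first, treating the first as bad. This gives
$$\Xi/4\le2^{M/m}\,v^{(1-p)M/m-1}\,\bar v^{\,pM/m+1}.$$
Let $M\to\infty$ and use (7). Since $p\log(\bar v/\kappa^m)\to0$ and $m/\ell\le CD^{0.99}$, we obtain $v\ge\kappa^me^{-D}$.

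Choose $\zeta_0$ with weighted volume at least $v/2$. Lengthen the last step of each block by any amount in $[0,m^{-2}]$, as (P3) allows. Then translate by any $t_0\in[0,\eta]$ and $|y_0|\le R$. The resulting chains are regular, because $\ell\eta\to0$. Their volume is at least $\frac v2m^{-2m/\ell}\eta\,\omega R^D$, and $\omega\ge\kappa/e$ by (2). ∎

## III. The stochastic DITSP

Let $P_n$ consist of the first $n$ points of an independent uniform sequence in $\mathcal Q$. Let $\operatorname{DITSP}(P_n)$ be the duration of the fastest closed trajectory through them.

### A. Lower bounds

We first show that, at leading order, changing speed or heading adds no volume.

**Lemma III.1** *(Volume of visitable sequences).* For every $\varepsilon>0$ there are $L$ and $h_0$ such that the following holds for $h\le h_0$ and $N\ge1/h$. Cover $[0,Nh]$ by $K=\lceil N/L\rceil$ consecutive windows of length $Lh$. There are at most $e^{\varepsilon N}$ ways to write $N=j_1+\dots+j_K$. For each of them, the sequences in $\mathcal Q^N$ that can be visited in order, with $j_l$ visits in window $l$, have volume at most $(e^\varepsilon\kappa h^\gamma)^N$.

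*Proof.* The first claim holds for large $L$. At the start of each window, round the position and the velocity to grids, with errors at most $h^2$ and $h$. The first rounded state has polynomially many values in $N$. Each later one has at most $C_dL^{3d}$ values, given its predecessor. For large $L$ there are thus at most $e^{\varepsilon N/3}$ rounded sequences. Fix one.

In a window with rounded velocity $v$, apply (P2) to the rounding error to extend the trajectory backward by time $12h$. It then has the form
$$p_0+tv+z(t),\qquad0\le t\le\tau=(L+12)h,$$
where $p_0$ is fixed, $z(0)=\dot z(0)=0$ and $|\ddot z|\le1$. We claim that, for small $h$ and all $j\ge1$, the ordered $j$-tuples on such trajectories have volume at most $(e^{\varepsilon/3}\kappa(\tau/j)^\gamma)^j$.

Suppose $|v|\ge\sqrt\tau$. Split $z$ into components parallel and orthogonal to $v$, and put $t'=t+z_\parallel/|v|$. Then $|dt'/dt-1|\le\sqrt\tau$ and $|d^2z_\perp/dt'^2|\le1+C\sqrt\tau$. The volume is at most
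$$|v|^j(1+C\sqrt\tau)^{Dj}\,|\mathcal R_j(\tau+\tau^{3/2})|.$$
Since $|v|\le1+h$, the claim follows from (2).

Suppose $|v|<\sqrt\tau$. Cut $[0,\tau]$ into $j$ intervals of length $a=\tau/j$, and round the state at their starts with errors $a^2$ and $a$. There are at most $C_d^j$ outcomes. Each confines the vehicle, during each interval, to a set of volume at most $C_d\sqrt\tau\,a^\gamma$. The $j$ visits can be distributed among the intervals in at most $4^j$ ways. The volume is at most $(C_d\sqrt\tau\,a^\gamma)^j$, and the claim follows.

Finally, concavity of the logarithm gives $\prod_l(\tau/j_l)^{\gamma j_l}\le(K\tau/N)^{\gamma N}\le(e^{\varepsilon/3}h^\gamma)^N$. ∎

**Theorem III.2** *(Lower bound on the tour time).* For every $d\ge2$, almost surely,
$$\liminf_{n\to\infty}\frac{\operatorname{DITSP}(P_n)^\gamma}{Vn^{\gamma-1}}\ge\frac e\kappa .$$

*Proof.* Choose $h$ by $n\kappa h^\gamma=e^{1-3\varepsilon}|\mathcal Q|$. By Lemma III.1, a tour of duration at most $nh$ exists with probability at most
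$$n!\,(e^{2\varepsilon}\kappa h^\gamma/|\mathcal Q|)^n\le e\sqrt n\,e^{-\varepsilon n}.$$
Apply the Borel–Cantelli lemma. ∎

### B. Constructive upper bounds

#### 1) The basic geometric construction

Consider $k$ independent Poisson processes in $\mathbb R\times\mathbb R^D$, called *classes*, with intensities $\mu_1,\dots,\mu_k$. One class suffices for the TSP. In the DTRP, classes will be age groups.

A *cell* is the box $[0,L]\times[-L^2,L^2]^D$. A *rule* looks at the points in the cell and chooses, possibly at random, a feasible graph from rest at $(0,0)$ to rest at $(L,0)$. It then picks some of the points on that graph. The rate $\nu$ is *attainable* if, for some $L$, a rule picks on average more than $\nu L/k$ points of each class.

By (P1), multiplying all intensities by $a^\gamma$ multiplies attainable rates by $a$. For $k=1$, let $\mu^*$ be the infimum of the intensities at which rate one is attainable.

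Given an integer $a$, call a word of classes *balanced* if it is a prefix of a concatenation of groups, each containing every class exactly $a$ times.

**Lemma III.3** *(Regular chains occur).* Fix $k$, $a$ and $f_1,\dots,f_k>0$ with $\frac{(ka)!}{a!^k}\prod_c(f_c/k)^a=1$, and let $\mu_c=f_c/(k\kappa)$. There is an absolute constant $R$ such that, for all sufficiently large $D$, the points contain a regular chain with a balanced word with probability at least $1-2^{-D}$.

*Proof.* Give each word the product of the intensities of its letters as its weight. By the normalization, the restrictions of balanced words to $j$ consecutive positions have total weight within a factor $C'$ of $\kappa^{-j}$, where $C'$ does not depend on $D$ or $j$. Let $Z$ count the chains in question. Lemma II.4 gives $\mathrm EZ\ge(R/C)^D$ for large $D$.

A point shared by two regular chains has the same index in both. The moment formula for Poisson processes therefore gives
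$$\operatorname{Var}Z\le\mathrm EZ\cdot\sup_x\sum_{\emptyset\ne S\subset\{0,\dots,m\}}A_S(x),$$
where $A_S(x)$ is the intensity measure of the ways to complete $(x_i)_{i\in S}$ to such a chain.

The complement of $S$ splits into runs of consecutive indices. We integrate over the runs from right to left, holding fixed all earlier points and the shared point that follows the run. A run of $j$ points contributes at most $C'\kappa^{-j}$ times its volume.

*The final run.* Suppose it follows $x_i$. The velocity at $t_i$ is within $3$ of $s_i$. By (P2), the run lies in a sheared translate of $\mathcal R_j(j+C)$. By (2), its volume is at most $C^D\kappa^j$.

*The initial run.* With $x_j$ fixed, the map $(x_0,\dots,x_{j-1})\mapsto(x_l-x_0)_{l=1}^j$ preserves volume. Its image lies in a translate of $\mathcal R_j(j+C)$, so the same bound holds.

*An interior run.* Let it lie between $x_i$ and $x_b$, where $b=i+j+1$, and fix its times. Suppose $(y_{i+1},\dots,y_b)$ is an affine function of vectors $\xi_1,\dots,\xi_{j+1}$, with a scalar coefficient matrix $G$. Eliminating $\xi_1$ by the constraint on $y_b$ gives
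$$dy_{i+1}\cdots dy_{b-1}=|\det G/G_{j+1,1}|^D\,d\xi_2\cdots d\xi_{j+1}.$$
We use this in two ways.

First take $\xi=(\zeta_{i+1},\dots,\zeta_b)$. Then $\det G=\prod h_l$ and
$$G_{j+1,1}=(t_b-t_i)+\theta(t_b-t_{i+1})\ge7/4 .$$
By regularity and Theorem II.2, the volume is at most $(4/7)^D\kappa^je^{CjD^{15/16}}$.

Next take $\xi=(\Delta_{i+1},\tilde y_{i+2},\dots,\tilde y_b)$, where $\tilde y_l=y_l-y_{i+1}-s_{i+1}(t_l-t_{i+1})$. Then $\det G=h_{i+1}$ and $G_{j+1,1}=t_b-t_i\ge j$. The $j$ points $(t_l-t_{i+1},\tilde y_l)$ lie in a translate of $\mathcal R_j(j+C)$, and the change of time variables has unit Jacobian. So the volume is at most $(C/j)^D\kappa^j$.

Use the first bound for $j\le\ell$ and the second for $j>\ell$. Each interior run then contributes at most $(2/3)^D$. At most $(m+1)^{2r+2}$ sets $S$ have $r$ interior runs, so $\sum_SA_S\le C^D$, with $C$ independent of $R$. Chebyshev's inequality gives $\Pr[Z=0]\le(C/R)^D$. ∎

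**Theorem III.4** *(Attainable rates).*

(i) For every $d\ge2$, $\ \mu^*\le\gamma2^D\,\Gamma(1+1/\gamma)^\gamma/\omega$.

(ii) For every $d\ge2$, $\ \kappa\mu^*\le1+Cd^{-1/25}$.

(iii) Fix $f_1,\dots,f_k>0$ with $\prod f_c>1$. For all large $d$, rate one is attainable at the intensities $f_c/(k\kappa)$.

*Proof.* Consider a maneuver that starts from rest, ends at a stopping time $\tau$ with $\mathrm E\tau^2<\infty$, and depends only on points reachable by that time. Suppose it picks a bounded number of points, on average at least $n_0/k$ of each class. We claim that every $\nu<n_0/\mathrm E\tau$ is attainable.

Repeat the maneuver $N$ times, each time in the frame moving with the current velocity, reflected by a fair coin. The repetitions are independent and identically distributed, and their velocity increments are symmetric. With probability tending to one, the total time is $N\mathrm E\tau+o(N)$ and the speed stays below $N^{2/3}$. By (P2), a return to rest on the axis then takes time $O(N^{5/6})$. Take $L=N(\mathrm E\tau+\varepsilon)$, and use the graph $y=0$ if the plan does not fit in time $L$. This proves the claim.

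For (i), go to the earliest reachable point. The set reachable by time $t$ has volume $\omega2^{-D}t^\gamma/\gamma$, so $\mathrm E\tau=\Gamma(1+1/\gamma)(\mu\omega2^{-D}/\gamma)^{-1/\gamma}$.

For (ii) and (iii), start at time $-C$ and stop at time $m+1$. Follow a chain from Lemma III.3 if there is one, which (P2) permits, and coast otherwise. This attains rate $1-C'/m$, with $C'$ independent of $D$.

With $k=a=f_1=1$, dilation gives $\kappa\mu^*\le(1-C/m)^{-\gamma}$. This is (ii) for large $d$. The other values of $d$ follow from (i) after enlarging $C$.

In (iii), Stirling's formula gives an $a$ with $\Lambda=\big(\frac{(ka)!}{a!^k}\prod(f_c/k)^a\big)^{1/ka}>1$. Apply Lemma III.3 to $f_c/\Lambda$ and dilate. The resulting rate $\Lambda^{1/\gamma}(1-C'/m)$ exceeds one for large $d$. ∎

#### 2) Sheared sweeps

Once a rule has been applied, the remaining points are no longer Poisson. Tilting the next family of cells repairs this.

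Call a point process in $\mathbb R\times\mathbb R^D$, divided into finitely many *cohorts*, *tame* if:

- it is stationary;
- it is a subset of a homogeneous Poisson process;
- for each $T$ there is $r$ such that its restrictions to two subsets of $\{|t|\le T\}$ are independent whenever their $y$-projections are at distance at least $r$.

A *sweep* with slope $A$ and density $\delta$ is defined as follows. Take an independent Poisson process in $\mathbb R^D$ of intensity $\delta'$. Discard every point that has another within sup-distance $2L^2$. For small $\delta$, choose $\delta'$ so that the survivors have intensity $\delta$, with $\delta'/\delta\to1$ as $\delta\to0$. Each survivor $z$ defines a *row*
$$\{(t,y):|y-z-Ate_1|_\infty\le L^2\}.$$
Cut each row into sheared cells at an independent uniform offset. Apply the rule in every cell, and delete some of the picked points.

**Lemma III.5** *(Effect of a sweep).* Let rate $\nu$ be attainable at intensities $\mu_c$. Let $X$ be tame, with cohorts grouped into classes of intensities $\mu_c'\ge\mu_c$. For every $\delta$ that is small in terms of the cell, there is a sweep that deletes exactly the fraction $\delta\nu/(k\mu_c')$ of the intensity of each cohort in class $c$. The remaining process is tame.

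*Proof.* We show that, as $A\to\infty$, the restriction of $X$ to a sheared cell approaches a Poisson process in total variation. Cut the cell by hyperplanes orthogonal to $e_1$ into $O(\sqrt A)$ pieces of width $\sqrt A$, separated by gaps of width $r$. Each piece has volume $O(A^{-1/2})$, and so does the union of the gaps. The pieces are independent.

In one piece, $X$ and the Poisson process with the same cohort intensities have equal first moment measures. Both have second factorial moment $O(1/A)$. Their distance is therefore $O(1/A)$, and the total distance is $O(A^{-1/2})$.

Let the rule ignore points independently, so that it sees intensities $\mu_c$. In the Poisson limit it picks more than the stated fraction of every cohort. Poisson domination gives uniform integrability, so the same holds for large $A$. Delete each picked point independently, with a probability depending on its cohort that makes the fraction exact.

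The construction is stationary. The fate of a point depends only on nearby points, nearby rows and independent coins, so tameness is preserved. ∎

To fly a sweep, map $(t,y)$ to $(ht,h^2y)\in\mathbb R^d$, where $h\to0$ with all other parameters fixed. The graphs in a row join into one feasible graph of bounded slope. The double integrator can follow it in either direction with longitudinal speed $1-h$. Accelerating, crossing $\mathcal Q$ and stopping takes time $W+2+o(1)$.

Order the rows along a snake path through a grid of mesh $h^2$ in the cross-section. The transfers between rows then cost $O(h)$ per row and per grid cube. The number of rows meeting $\mathcal Q$ is dominated by a Poisson variable of mean $(1+o(1))\delta'|\mathcal Q|/(Wh^{2D})$. Hence, for any $\chi'>\chi$ and small $\delta$, a sweep takes time at most
$$\chi'|\mathcal Q|\,\delta\,h^{-2D}\tag{8}$$
*with overwhelming probability*. By this we mean that the failure probability decays faster than every power of $h$. All deleted points in $\mathcal Q$ are visited.

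#### 3) The final phase

**Lemma III.6** *(Remaining targets).* Let $X$ be tame, with total intensity at most $\mu$. With overwhelming probability, its points in $\mathcal Q$ can be visited in time $C_{\mathcal Q}\,\mu^{1-1/\gamma}h^{-2D}$.

*Proof.* We fly along the second axis of $\mathbb R^d$, at half speed. Put $a=h\mu^{-1/\gamma}$, and let $I$ be the least integer with $2^I\ge\log^2(1/h)$. Use nested boxes of levels $i=0,\dots,I$, of length $2^ia$ along that axis and width $4^ia^2$ in the other directions.

By (P2), one pass along a line of level-$i$ boxes can visit a prescribed point in every $C_d$-th box. Visiting one point in each level-$i$ box therefore costs $C_{\mathcal Q}(4^ia^2)^{-D}$. Give each box capacity $\gamma+6$, and give top-level boxes an additional capacity $2^I$. If all points can be assigned to boxes containing them within these capacities, the total time is $C_{\mathcal Q}a^{-2D}$, as required.

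By Hall's theorem, the assignment fails only if some union $U$ of level-0 boxes in one top box has
$$X(U)>(\gamma+6)s+2^I,$$
where $s$ counts these boxes and their ancestors. The boxes form a $2^\gamma$-ary tree, which has at most $(e2^\gamma)^s$ rooted subtrees of size $s$.

In the coordinates $(t,y)$, a top box has $t$-extent $h\log^{O(1)}(1/h)$. Cut it orthogonally to $e_1$ into slices of width $r$. Their volumes tend to zero. The even slices are independent, and so are the odd ones. For a subset $E$ of a slice, Poisson domination gives
$$\mathrm Ee^{2X(E)}\le1+(e^2-1)\mu|E|+O(|E|^2)\le e^{8\mu|E|}.$$
By the Cauchy–Schwarz inequality, $\mathrm Ee^{X(U)}\le e^{4\mu|U|}\le e^{4s}$. Markov's inequality and a sum over $s$ show that a top box fails with probability at most $e^{-2^I}$. The number of top boxes is polynomial in $1/h$. ∎

**Theorem III.7** *(Upper bound on the tour time).* For every $d\ge2$, almost surely,
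$$\limsup_{n\to\infty}\frac{\operatorname{DITSP}(P_n)^\gamma}{Vn^{\gamma-1}}\le\Big(\frac{\gamma}{\gamma-1}\Big)^\gamma\mu^*\chi^\gamma\le\frac e\kappa\,(1+Cd^{-1/25})\,\chi^\gamma .$$

*Proof.* Choose $h$ by $(1+\varepsilon)nh^\gamma=|\mathcal Q|$. With overwhelming probability, $P_n$ can be completed by dummy points to a Poisson process of intensity one in the coordinates $(t,y)$.

Fix $\bar\mu>\mu^*$. At intensity $\mu$, the rate $(\mu/\bar\mu)^{1/\gamma}$ is attainable. By Lemma III.5, a sweep lowers $\mu$ by $\delta(\mu/\bar\mu)^{1/\gamma}$. Sweep until $\mu\le\varepsilon$, and then run the final phase. For small $\delta$, (8) and Lemma III.6 bound the total time, with overwhelming probability, by
$$h^{-2D}\Big(\chi'|\mathcal Q|\int_0^1(\bar\mu/\mu)^{1/\gamma}d\mu+C_{\mathcal Q}\,\varepsilon^{1-1/\gamma}\Big).$$
Apply the Borel–Cantelli lemma, and let $\varepsilon\to0$, $\bar\mu\to\mu^*$ and $\chi'\to\chi$. The last inequality follows from Theorem III.4(ii). ∎

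**Remark III.8.** The bounds of Theorems III.2 and III.7 have ratio tending to one when $d\to\infty$ and $W/(d\rho)\to\infty$. By Theorem II.2, the tour time in that regime is
$$(1+o(1))\Big(\frac{d}{2\pi e\sigma^2}\Big)^{1/4}V^{1/\gamma}n^{1-1/\gamma},$$
where $n\to\infty$ first.

## IV. The DTRP for a double integrator

### A. Model and problem statement

Targets arrive in an initially empty system as a Poisson process of rate $\lambda$, at independent uniform positions in $\mathcal Q$. A policy may use past arrivals, a clock and randomization. Let $T_j$ be the time from the arrival of the $j$-th target until it is visited. We measure waits in the unit
$$T_\circ=V\lambda^{2d-2}/\kappa .$$

A *delay cost* is a nondecreasing Lipschitz function $\phi:[0,\infty)\to[0,\infty)$ with $\liminf_{x\to\infty}\phi(x)/x>0$. The optimal cost is
$$J^*_\lambda(\phi)=\inf_{\text{policies}}\ \limsup_{n\to\infty}\frac1n\sum_{j\le n}\mathrm E\,\phi(T_j/T_\circ).$$
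The optimal mean system time $T^*_\lambda$ is $T_\circ J_\lambda^*(\phi)$ for $\phi(x)=x$. Recall that $\mathcal E(\phi)$ is the infimum of $\int\phi p$ over densities $p$ on $[0,\infty)$ with finite mean and entropy $H(p)\ge1$. The exponential law maximizes entropy for a given mean, so $\mathcal E(\phi)=1$ for $\phi(x)=x$.

### B. Lower and constructive upper bounds

**Theorem IV.1** *(Entropy lower bound).* For every $d\ge2$, every box and every delay cost,
$$\liminf_{\lambda\to\infty}J^*_\lambda(\phi)\ge\mathcal E(\phi).$$
This holds even if all arrivals are known in advance.

*Proof.* Fix $\xi>0$. Densities $q$ with $\int\phi q\le\mathcal E(\phi)-\xi/2$ have uniformly bounded means. So there is $\xi'>0$ such that dilating any of them by $e^{\xi'}$ keeps its cost below $\mathcal E(\phi)$. Consequently they all satisfy
$$H(q)\le1-\xi'.\tag{9}$$

Take $\varepsilon$ small, then $\lambda$ large, and let $n\to\infty$. Condition on the arrival time $A$ of target $n+1$. With probability tending to one, $e^{-\varepsilon}\le\lambda A/n\le e^\varepsilon$. The first $n$ targets, randomly labeled, are independent and uniform in $[0,A]\times\mathcal Q$.

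Suppose some trajectory serves them with average cost at most $\mathcal E(\phi)-\xi$. Keep the $N=\lceil(1-\varepsilon)n\rceil$ targets with the shortest waits. Their average cost is no larger. By Markov's inequality, their scaled waits are bounded in terms of $\phi$ and $\varepsilon$. They are therefore all visited by time $Nh$, where $h=e^{3\varepsilon}/\lambda$.

List these targets in order of service. For each, record its window in Lemma III.1 and the bin $[l\varepsilon,(l+1)\varepsilon)$ that contains its scaled wait. For small $\varepsilon$, the histogram density of the bins satisfies (9). The number of possible bin sequences is thus at most $N^{O(1)}(e^{1-\xi'}/\varepsilon)^N$.

A window and a bin confine the arrival time to an interval of length $\varepsilon T_\circ+Lh\le\varepsilon e^\varepsilon T_\circ$. By Lemma III.1, such a trajectory exists with probability at most
$$\frac{n!}{(n-N)!}\;N^{O(1)}\;e^{\varepsilon N}\Big(\frac{e^{1-\xi'}}{\varepsilon}\Big)^N\Big(\frac{\varepsilon e^\varepsilon T_\circ}{A}\cdot\frac{e^\varepsilon\kappa h^\gamma}{|\mathcal Q|}\Big)^N.$$
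We have $T_\circ\kappa h^\gamma/|\mathcal Q|=e^{3\gamma\varepsilon}/\lambda$ and $n!/(n-N)!\le(n/e)^Ne^{C\varepsilon\log(1/\varepsilon)N}$. For small $\varepsilon$, the probability is at most $e^{-\xi'N/2}$. Since $\phi\ge0$, it follows that $J_\lambda^*(\phi)\ge\mathcal E(\phi)-\xi$. ∎

The matching policy prescribes the hazard rate of the wait. Given $f_1,\dots,f_k>0$, let $f$ equal $f_c$ on $[\frac{c-1}k,\frac ck)$, and put
$$G_f(x)=\int_0^x\frac{f(s)}{1-s}\,ds .$$
This is the quantile function of a law with hazard rate $1/f_c$ on the $c$-th of $k$ equally likely age intervals.

**Lemma IV.2** *(The sheared sweep policy).* If rate one is attainable at the intensities $f_c/(k\kappa)$, then for every delay cost
$$\limsup_{\lambda\to\infty}J^*_\lambda(\phi)\le\int_0^1\phi(\chi^\gamma G_f(x))\,dx .$$

*Proof.* Fix $\chi<\chi'<\chi''$ and a small $\delta$. Set
$$h=\frac1{\lambda\chi''},\qquad\tau=\chi''|\mathcal Q|\delta h^{-2D}=\delta\kappa\,\chi''^{\,\gamma}T_\circ .$$
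Divide time into *rounds* of length $\tau$. The arrivals in one round have intensity $\delta$ in the coordinates $(t,y)$. Extend them outside $\mathcal Q$ by dummy arrivals. One sweep is released at the end of each round. By (8), it needs at most the fraction $\vartheta=\chi'/\chi''<1$ of a round.

*Ages.* A point has age $a$ at the $a$-th sweep after its arrival. Divide the ages into consecutive classes of $n_1,\dots,n_{k-1}$ ages, followed by an infinite class. Put $q_k=\delta\kappa/f_k$. For $c<k$, define $q_c$ by
$$(1-q_c)^{n_c}=\frac{k-c}{k-c+1},$$
where $n_c$ is the least integer that makes $q_c\le\delta\kappa/f_c$.

Let $\mathsf a$ be a random age with hazard $q_c$ in class $c$. Each class has probability $1/k$. As $\delta\to0$, the variable $\delta\kappa\mathsf a$ converges in distribution and in mean to the law with quantile function $G_f$.

Suppose the points of age $a$ have intensity $\delta\Pr[\mathsf a\ge a]$. Then class $c$ has intensity $\delta/(kq_c)\ge f_c/(k\kappa)$. Lemma III.5 provides a sweep that deletes exactly the fraction $q_c$ of each cohort in class $c$. After the next round's arrivals, the same age profile is restored.

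*Epochs.* Group the rounds into epochs of $N$ rounds. Start each epoch with a fresh Poisson process of dummy points having the above profile at ages $a\ge2$. Use one cohort for each round and each initial age, merging the initial ages of class $k$, so that there are finitely many cohorts. A picked target that is not deleted remains as a dummy point.

After the $N$-th sweep, visit all remaining targets of the epoch by Lemma III.6. This takes time at most $C_0\tau$, where $C_0$ does not depend on $N$ or $\lambda$. If the assignment in that lemma fails, visit the targets one at a time. All tasks are executed in order of release.

*Waits.* The number of sweeps that a typical target undergoes is stochastically at most $\mathsf a$. Apart from lateness of the schedule and the final phase, its wait is therefore stochastically at most $(\mathsf a+1)\tau$.

Let $Y_i$ be the total time by which the tasks of epoch $i$ exceed their bounds. The $Y_i$ are independent and identically distributed. They vanish with overwhelming probability, and their moments grow at most polynomially in $1/h$. Hence all their moments tend to zero faster than every power of $h$.

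Each sweep recovers time $(1-\vartheta)\tau$. If $(N-1)(1-\vartheta)\ge C_0+1$, then epoch $i$ starts at most $C_0\tau+U_i$ late, where
$$U_1=0,\qquad U_{i+1}=(U_i-\tau)^++Y_i .$$
Kingman's bound for this recursion [15] gives
$$\mathrm EU_i\le\mathrm EY_1+\frac{\operatorname{Var}Y_1}{2(\tau-\mathrm EY_1)}\to0 .$$
Moreover, $U_i$ is independent of the targets of epoch $i$.

The remaining delay, of order $C_0\tau$, affects only targets served in the first $1+C_0/(1-\vartheta)$ sweeps or in the final phase. In expectation these form a fraction $O(1/N)$ of an epoch's targets. Averaging over epochs and using the Lipschitz property,
$$\limsup_{\lambda\to\infty}J_\lambda^*(\phi)\le\mathrm E\,\phi\big(\chi''^{\,\gamma}\delta\kappa(\mathsf a+1)\big)+O(1/N).$$
Let $N\to\infty$, then $\delta\to0$, then $\chi''\to\chi$. ∎

We can now state the main result.

**Theorem IV.3** *(The entropy law).*

(i) For every delay cost $\phi$ and $\varepsilon>0$ there is $d_0$ such that, if $d\ge d_0$ and $W\ge d_0\,d\rho$, then
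$$\mathcal E(\phi)\le\liminf_{\lambda\to\infty}J^*_\lambda(\phi)\le\limsup_{\lambda\to\infty}J^*_\lambda(\phi)\le\mathcal E(\phi)+\varepsilon .$$

(ii) For every $d\ge2$ and every box,
$$1\le\liminf_{\lambda\to\infty}\frac{T^*_\lambda}{T_\circ}\le\limsup_{\lambda\to\infty}\frac{T^*_\lambda}{T_\circ}\le\kappa\mu^*\chi^\gamma\le(1+Cd^{-1/25})\Big(1+\frac{2\rho}W\Big)^{2d-1}.$$

*Proof.* The lower bounds are Theorem IV.1. For (ii), apply Lemma IV.2 with $k=1$ and $f_1>\kappa\mu^*$, and use Theorem III.4(ii).

For (i), choose a density $p$ with $H(p)>1$ and $\int\phi p<\mathcal E(\phi)+\varepsilon/2$. A slight dilation makes the entropy inequality strict. Let $G$ be its quantile function, and put $\bar f(x)=(1-x)G'(x)$. Since $G'=1/p(G)$ almost everywhere,
$$G_{\bar f}\le G,\qquad\int_0^1\bar f\le\int_0^1G<\infty,\qquad\int_0^1\log\bar f=H(p)-1>0 .$$

Let $f_c$ be the average of $\bar f$ over $[\frac{c-1}k,\frac ck)$. Jensen's inequality gives $\prod f_c>1$. Fubini's theorem gives $\|G_f-G_{\bar f}\|_1\le\|f-\bar f\|_1$, which tends to zero as $k\to\infty$. Fix $k$ so that $\int\phi(G_f)<\mathcal E(\phi)+\varepsilon/2$.

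By Theorem III.4(iii), Lemma IV.2 applies for all large $d$. Finally, $\chi^\gamma\le e^{4/d_0}$, which adds at most $\varepsilon/2$ to the cost when $d_0$ is large. ∎

**Remark IV.4** *(Deadlines).* Take the tardiness $\phi(x)=(x-a)^+$. If $a\ge e$, the uniform law on $[0,e]$ gives $\mathcal E(\phi)=0$. If $a<e$, Gibbs' inequality gives $\mathcal E(\phi)\ge c(1-\log(a+c))>0$ for small $c>0$. In the regime of Theorem IV.3(i), the best deadline is thus $e$ times the best mean wait.

**Remark IV.5** *(Low dimensions and earlier bounds).* By (2) and Theorem III.4(i), the limit points of $T^*_\lambda/(V\lambda^{2d-2})$ lie in $[0.27,\,2.14\chi^3]$ for $d=2$ and in $[0.21,\,4.16\chi^5]$ for $d=3$. The lower constants $81/32$ and $7813/972$ in the arXiv version of [1] therefore fail in long boxes, for the policies allowed here.

Correcting those two numbers would not repair the argument behind them. It charges each target the expected time to the nearest of a set of uniform targets. In dimension $d$ this gives the constant $2^D/\omega$, up to polynomial factors. By Theorems II.2 and IV.3, that exceeds the true constant by the factor $(2\sigma)^{D-o(D)}\ge(4/3)^{D-o(D)}$. The state of a vehicle that plans ahead is not independent of the outstanding targets.

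## V. Extension to the Dubins vehicle

A Dubins vehicle in $\mathbb R^d$ moves at constant speed $r_{\rm vel}$ with curvature at most $1/\rho$. Its trajectories are admissible for the double integrator with $r_{\rm ctr}=r_{\rm vel}^2/\rho$, so all our lower bounds apply to it.

The graphs flown in the sweeps have curvature at most $1/\rho$, and those of the final phase can be chosen with the same bound. Only the turns change. Consecutive rows are parallel, and all but a vanishing fraction of them are at distance $o(1)$. The planar three-arc turn joins such rows in length $7\pi\rho/3+o(1)$, and every other transfer has bounded length. Hence Theorems III.2, III.7, IV.1 and IV.3 hold for the Dubins vehicle, with $1+2\rho/W$ replaced by $1+7\pi\rho/(3W)$.

## VI. Conclusions

For uniform targets in heavy load, the waiting times of a double integrator obey an entropy constraint in every dimension. In long boxes of high dimension, this constraint asymptotically determines the optimal value of every nondecreasing Lipschitz delay cost of linear growth. The same volume constant gives the stochastic tour time there.

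Three questions remain open: the existence of the limiting constants in a fixed dimension, their values for $d=2,3$, and sharp bounds for nonuniform densities or short boxes, where turning contributes at leading order.
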